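# How far echelon cuts can be improved: formulation size versus integrality gap in lot sizing with flexible production sequences

Claude

*Autonomous unpublished manuscript*

The echelon cuts of Begnaud, Benjaafar and Miller strengthen multi-level lot sizing models with alternative recipes without recording how each item was made. This paper determines, up to a constant in the exponent, what any cost-independent linear formulation can gain by recording more. Consider systems of size $n$ with $L\le n^{1/110}$ levels, ample capacity, unit outputs and non-negative costs. For $k$ between a constant and a constant fraction of $L$, the best worst-case integrality gap attainable with $n^k$ inequalities is $n^{\Theta(L/k)}$. The upper bound comes from inequalities that track the recipe through $\Theta(k)$ consecutive levels. The lower bound is unconditional, allows arbitrary auxiliary variables and needs only time-invariant setup costs equal to zero or one. In particular, polynomial-size formulations have worst-case gap $n^{\Omega(L)}$, although a simple algorithm achieves a polynomial ratio.

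**Keywords:** Lot sizing, flexible production sequences, echelon inventory, extended formulations, integrality gap

## 1. Introduction

We study production planning when an item can be made by several tasks with different inputs. This is the multi-level flexible production lot sizing problem (MLFP) of Begnaud *et al.* (2009). Flexibility obstructs the usual echelon reformulation, because the amount of a component contained in a finished item depends on the recipe used. Begnaud *et al.* name two remedies. One is to record the production history with extra variables, which they set aside as too large. The other, which they adopt, is to use the smallest content over all recipes. This gives polynomially many cuts that do well in their experiments.

The question addressed here is whether some other choice of cuts and variables could be both small and strong in the worst case. We show that it cannot, and we find the rate at which size buys strength. For systems with ample capacity and unit outputs, and in the parameter range of Theorem 1, formulations with $n^k$ inequalities have optimal worst-case gap $n^{\Theta(L/k)}$. Thus no cost-independent family of cuts or extended variables does essentially better than recording the last few production steps. With fixed sequences and time-invariant production and setup costs, by contrast, the echelon cuts give a gap of at most the number of periods, however many levels there are.

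Echelon inventory goes back to Clark and Scarf (1960). It allows the single-item inequalities of Barany *et al.* (1984) to be used at every level; see Belvaux and Wolsey (2001) and Pochet and Wolsey (2006). Zhang *et al.* (2012) give stronger inequalities for serial systems, and Gaglioppa *et al.* (2008) use echelon bounds in process industries. These papers develop particular formulations, whereas our lower bound concerns all of them.

Lower bounds of this kind rest on the factorization method of Yannakakis (1991), extended to approximation by Braun *et al.* (2015). Pelleriti and Pokutta (2026) obtain exponential size bounds for constant approximation factors in several problems. Hajiaghayi and Yun (2026) obtain tradeoffs between size and gap for directed Steiner trees. In both papers the gaps are at most polynomial, while ours are exponential.

The closest work concerns monotone circuits, of which a flexible product structure is an example. Hrubeš (2012, 2020) and Göös *et al.* (2018) relate monotone computation to linear formulations, and Bazzi *et al.* (2017) use shallow circuits to build small relaxations. Fleming *et al.* (2022) show that a small monotone circuit need not give a small *exact* formulation. Göös *et al.* (2022) prove that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponentially large coefficients, by accumulating a constant loss over many blocks. Their result is about one hierarchy. The transfer from that hierarchy to general formulations by Kothari *et al.* (2017) has an inverse-polynomial additive error, which is too large for our purpose. To our knowledge, neither the tradeoff nor the exponential gap has been established before.

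Several ingredients are borrowed. Our example encodes sink-of-DAG in the manner of Raz and McKenzie (1999), and the accumulation over blocks follows the idea of Göös *et al.* (2022). Choosing a solution at random after the formulation is fixed is due to Chan *et al.* (2016); Pelleriti and Pokutta (2026, Section 1.5) describe a combination of this idea with hypercontractivity. Functions with decaying Fourier coefficients are used as in Kothari *et al.* (2017). The new ingredients are an explicit signed measure that loses a polynomial factor in each block, a transfer with exponentially small error, and the matching formulation for general costs.

Section 2 gives the model and the main theorem. Section 3 constructs the formulations, and Section 4 proves the lower bound. Section 5 combines the two and draws consequences. Section 6 lists what remains open.

## 2. Description and model formulation

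Let $R$ be the set of items, $N$ the set of tasks and $1,\dots,T$ the periods. One run of task $i$ takes time $\alpha_i$, consumes $\rho^{i,r}\in\mathbb Z_+$ units of each item $r$, and yields $\sigma^i$ units of one item $o(i)$. The product structure is acyclic. Every item is the output of some task, a purchase being a task without inputs. Demands $d^r_t$ are non-negative integers and initial inventories are zero. With runs $x$, setups $y$ and inventories $s$, the MLFP is

$$\min\ \sum_{i,t}(f^i_tx^i_t+g^i_ty^i_t)+\sum_{r,t}h^r_ts^r_t \tag{1}$$

subject to

$$s^r_t=s^r_{t-1}+\sum_{i:\,o(i)=r}\sigma^ix^i_t-\sum_i\rho^{i,r}x^i_t-d^r_t, \tag{2}$$

$$\sum_i\alpha_ix^i_t\le C_t,\qquad x^i_t\le\lfloor C_t/\alpha_i\rfloor y^i_t, \tag{3}$$

$$x^i_t\in\mathbb Z_+,\qquad y^i_t\in\{0,1\},\qquad s^r_t\ge0. \tag{4}$$

A *system* consists of all the data except the costs $f,g,h$, which are always non-negative. The *height* $\eta(r)$ is the largest number of consecutive tasks that ends in item $r$. The number of *levels* is the largest height. A system has *size* $n\ge2$ if $|N|,T\le n$ and all $\rho^{i,r},d^r_t\le2^n$.

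We call a system *basic* if it has unit outputs ($\sigma^i=1$) and ample capacity. The latter means that every non-negative integer solution of (2) with $s_T=0$ satisfies the capacity constraints.

A *formulation* is a system of linear equations and inequalities, in $(x,y,s)$ and any auxiliary variables, whose projection contains every feasible plan. It may depend on the system in any way, but not on the costs. Only its inequalities are counted. Its *gap* is the supremum of $\mathrm{OPT}/\mathrm{LP}$ over costs with $\mathrm{OPT}>0$, where LP is the minimum of (1) over the formulation. The ratio is infinite if $\mathrm{LP}\le0$.

Reformulations that discard dominated plans are covered too. It suffices to take the upward closure, which adds one inequality per original variable.

Let $\Gamma(n,L,S)$ be the smallest gap attainable with at most $S$ inequalities, in the worst case over basic systems of size $n$ with at most $L$ levels.

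**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all integers $L\le n^{1/110}$ and $30\le k\le cL$,*

$$n^{cL/k}\ \le\ \Gamma(n,L,n^k)\ \le\ n^{128L/k}.$$

*For given $n$ and $L$, one system gives the lower bound for all $1\le k\le cL$, with $f=h=0$ and time-invariant setup costs in $\{0,1\}$.*

Both proofs use *cylinders*. A cylinder in a finite product set is obtained by fixing some coordinates, and its *width* is the number fixed. We identify a cylinder with its indicator function.

## 3. Valid inequalities from partial tracking

In this section the system is basic, with size $n$ and at most $L$ levels.

### 3.1. Policies

A *node* is a pair $v=(r,t)$, with demand $d_v=d^r_t$ and height $\eta(v)=\eta(r)$. There are $\nu=|R|T\le n^2$ nodes.

An *activity* $a=(i,\tau,t)$, with $\tau\le t$, runs task $i$ in period $\tau$ and holds the output until period $t$. It *serves* node $(o(i),t)$ and needs $\rho^{a,u}=\rho^{i,r}$ units at each node $u=(r,\tau)$. Its unit cost and setup cost are

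$$c_a=f^i_\tau+\sum_{j=\tau}^{t-1}h^{o(i)}_j,\qquad g_a=g^i_\tau .$$

Activity levels $\zeta$ determine production and inventory through

$$x^i_\tau(\zeta)=\sum_{t\ge\tau}\zeta_{(i,\tau,t)},\qquad s^r_j(\zeta)=\sum_{i:\,o(i)=r}\ \sum_{\tau\le j<t}\zeta_{(i,\tau,t)}.$$

A *policy* chooses an activity $a_v$ serving each node $v$. Its requirements are the integers

$$X_u=d_u+\sum_v\rho^{a_v,u}X_v. \tag{5}$$

Its plan runs $a_v$ at level $X_v$ and sets up exactly where it produces. This plan satisfies (2) with $s_T=0$, so it is feasible. The next fact is standard for Leontief systems (Veinott, 1969).

**Property 1.** *Every feasible plan is componentwise at least a convex combination of policy plans.*

**Proof.** Match each unit consumed in the plan to a distinct unit of that item produced no later. Let $\zeta_a$ count the matches described by activity $a$, and let $\zeta(u)$ be the total over activities serving $u$. Then $x(\zeta)\le x$, $s(\zeta)\le s$ and $\zeta(u)\ge d_u+\sum_a\rho^{a,u}\zeta_a$.

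Independently for each $v$, choose $a_v=a$ with probability $\zeta_a/\zeta(v)$, and choose arbitrarily if $\zeta(v)=0$. The value $X_v$ depends only on choices at greater heights. Downward induction in (5) gives $\mathbb E X_v\le\zeta(v)$, so the expected level of $a$ is at most $\zeta_a$. In particular, an activity with $\zeta_a=0$ is never run. The expected plan is therefore at most $(x,y,s)$. ■

### 3.2. Tracking inequalities

Fix an integer $k\ge1$. Unrolling (5) gives $X_v\le(\nu2^n)^L\le2^{3n^2}$. Let $\hat X_v$ be the largest member of $\{0,1,2,4,\dots,2^{3n^2}\}$ not exceeding $X_v$, so that $\hat X_v\le X_v\le2\hat X_v$.

The *state* of $v$ is the pair $(a_v,\hat X_v)$. We allow only states with $2\hat X_v\ge d_v$, and we regard $a_v$ and $\hat X_v$ as functions on the product of the state sets.

A *path* of length $j\ge0$ is a sequence $\pi=(v_0,a_0,v_1,\dots,a_{j-1},v_j)$ in which $a_l$ serves $v_l$ and $\rho^{a_l,v_{l+1}}>0$. Let $\rho(\pi)$ be the product of these coefficients. Let $I_\pi$ indicate that each $a_l$ is the activity chosen at $v_l$. The *tracked coefficient of transformation* is

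$$\delta^{u,v}=\sum_{\pi\text{ from }v\text{ to }u\text{ of length}\le k}\rho(\pi)I_\pi .$$

Unlike the minimum coefficient of Begnaud *et al.*, it depends on the recipe in use. By (5), every policy satisfies $\delta^{u,v}X_v\le X_u$.

We convexify in the manner of Sherali and Adams (1990). The auxiliary variables are the coordinates of a linear functional $\langle\cdot\rangle$ on the span of the cylinders of width at most $k+1$. The constraints are

$$\langle1\rangle=1,\qquad\langle C\rangle\ge0\quad\text{for all cylinders }C\text{ of width at most }k+1, \tag{6}$$

$$\langle C\,(2\hat X_u-\delta^{u,v}\hat X_v)\rangle\ge0\quad\text{for all }u,v\text{ and all }C\text{ fixing exactly the nodes }u,v, \tag{7}$$

$$x\ge x(\hat\zeta),\qquad s\ge s(\hat\zeta),\qquad y^i_\tau\ge\langle\mathbf 1[a_v=a,\ \hat X_v>0]\rangle . \tag{8}$$

In (8), $a=(i,\tau,t)$ ranges over all activities, $v$ is the node that $a$ serves, and $\hat\zeta_a=\langle\hat X_v\mathbf 1[a_v=a]\rangle$.

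**Theorem 2.** *For a basic system of size $n$ with at most $L$ levels, (6)–(8) is a formulation with at most $n^{7k+9}$ inequalities and gap at most $8\nu(4\nu)^{2\lceil L/k\rceil}$.*

**Proof.** Evaluation at the states of a policy satisfies (6)–(8) together with that policy's plan. The projection is convex and upward closed, so by Property 1 it contains all feasible plans.

There are at most $n^3$ activities and $n^4$ values of $\hat X$, hence at most $n^7$ node–state pairs. The number of inequalities is at most $2n^{7k+7}+n^{14}+3n^3\le n^{7k+9}$.

Now take a point of the formulation with cost $z$. Put $\kappa_u=c_{a_u}\hat X_u+g_{a_u}\mathbf 1[\hat X_u>0]$. The activities serving one node have distinct setup variables, so (8) gives

$$\langle\kappa_u\rangle\le z\quad\text{for every }u. \tag{9}$$

*Step 1: prices.* Let $\theta=\mathrm{OPT}/(2\nu)>0$, and call $a$ *cheap* if $g_a\le\theta$. In order of increasing height define

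$$q_a=c_a+\sum_u\rho^{a,u}p_u,\qquad p_v=\min\big(\{\theta\}\cup\{q_a:\ a\text{ is cheap and serves }v\}\big).$$

We claim that some node has $d_vp_v\ge\theta$. Suppose not. At each node with $p_v<\theta$, choose a cheap activity attaining $p_v$. By integrality, all nodes with positive demand have price below $\theta$, and so do all inputs of the chosen activities. The resulting policy has variable cost $\sum_vd_vp_v<\nu\theta$ and setup cost at most $\nu\theta$. This contradicts the value of OPT.

Write $B_v^\lambda=\mathbf 1[\hat X_vp_v\ge\lambda]$. For the node just found, $\langle B_v^{\theta/2}\rangle=1$.

*Step 2: descending $k$ levels.* We show that, for $0<\lambda\le\theta$, $\lambda'=\lambda/(8\nu)$ and every node $v$,

$$\langle B_v^\lambda\rangle\le\frac{2\nu z}{\lambda'}+2\sum_{u:\ \eta(u)\le\eta(v)-k}\langle B_u^{\lambda'}\rangle . \tag{10}$$

We may assume $p_v>0$. Given all the states, run the following random walk from $v$. At a node $u$ with $a=a_u$:

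- If $a$ is not cheap, the walk *stops*.
- If $a$ is cheap, it stops with probability $c_a/q_a$ and moves to $u'$ with probability $\rho^{a,u'}p_{u'}/q_a$.

As soon as it has made $k$ moves, the walk *exits* at the node reached. It visits only nodes of positive price, so it is well defined.

Let $S_u$ and $E_u$ be the probabilities of stopping and of exiting at $u$, as functions of the states. Then $\sum_u(S_u+E_u)=1$. The probability of each trajectory is a non-negative combination of cylinders of width at most $k$ that fix $v$.

Let $C$ fix exactly $u$ and $v$, with $B^\lambda_v=1$ on $C$. The functions $1-S_u$ and $1-E_u$ are sums over the remaining trajectories, so (6) gives

$$\langle CS_u\rangle\le\langle C\rangle,\qquad\langle CE_u\rangle\le\langle C\rangle . \tag{11}$$

A cheap activity serving a node $w$ has $q_a\ge p_w$. By telescoping, the walk follows a path $\pi$ from $v$ to $u$ with probability $I_\pi$ times a constant that is at most $\rho(\pi)p_u/p_v$. Moreover, by (7),

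$$\frac{p_u}{p_v}\langle C\delta^{u,v}\rangle\le\frac{2\hat X_up_u}{\hat X_vp_v}\langle C\rangle\le\frac{2\hat X_up_u}{\lambda}\langle C\rangle, \tag{12}$$

where $\hat X_u$ and $\hat X_v$ take their values on $C$. We use this in two ways.

- If $B_u^{\lambda'}=0$ on $C$, then (12) gives $\langle CE_u\rangle\le\langle C\rangle/(4\nu)$.
- If $\kappa_u<\lambda'$ on $C$, then $\langle CS_u\rangle\le\langle C\rangle/(4\nu)$. Indeed, when $a=a_u$ is cheap, multiply (12) by the stopping probability $c_a/q_a$ and use $\hat X_up_uc_a/q_a\le\kappa_u$. When it is not cheap, $\kappa_u<\theta$ forces $\hat X_u=0$.

Use (11) for the remaining cylinders, sum over $C$, and apply (9). This yields

$$\langle B_v^\lambda S_u\rangle\le\frac z{\lambda'}+\frac{\langle B_v^\lambda\rangle}{4\nu},\qquad\langle B_v^\lambda E_u\rangle\le\langle B_u^{\lambda'}\rangle+\frac{\langle B_v^\lambda\rangle}{4\nu}.$$

Since $E_u=0$ unless $\eta(u)\le\eta(v)-k$, summing over $u$ proves (10).

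*Step 3: iteration.* Let $\lambda_j=\theta/(2(8\nu)^j)$. Let $\beta_j$ be the largest value of $\langle B_v^{\lambda_j}\rangle$ over nodes with $\eta(v)\le L-jk$, or zero if there are none. Then $\beta_0=1$ and $\beta_e=0$ for $e=\lceil L/k\rceil$. By (10), $\beta_j\le2\nu(z/\lambda_{j+1}+\beta_{j+1})$. Hence

$$1\le\frac{2z}\theta\sum_{j=1}^e(16\nu^2)^j\le\frac{4z}\theta(4\nu)^{2e}.$$

Substituting $\mathrm{OPT}=2\nu\theta$ completes the proof. ■

## 4. A lower bound for all formulations

Auxiliary notation in this section is independent of that in Section 3.

### 4.1. The production system

Fix integers $K\ge1024$ and $1\le H\le K$. Put $q=K+1$ and $m=q^{25}$, and write $[K]=\{1,\dots,K\}$.

The product has one *slot* $u_0$ at stage 0 and $K$ slots $(\ell,j)$ at each stage $\ell=1,\dots,H$. The set $U$ of slots has $|U|\le q^2$. For a slot $u$ at stage $\ell<H$ and $w\in[K]$, write $u[w]=(\ell+1,w)$.

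Each slot $u\ne u_0$ can be filled by any of $m$ *modules* $M(u,a)$, $a\in[m]$. The symbols $M(u_0,a)$ all denote the single end item. For $u$ at a stage below $H$ there are also *parts* $P(u,a,w)$, $w\in[K]$. There are three kinds of tasks.

| Task | Inputs (one unit each) | Output (one unit) |
|---|---|---|
| Assemble$(u,a)$, stage below $H$ | $P(u,a,1),\dots,P(u,a,K)$ | $M(u,a)$ |
| Fit$(u,a,w,b)$, $b\in[m]$ | $M(u[w],b)$ | $P(u,a,w)$ |
| Buy$(u,a)$, stage $H$ | none | $M(u,a)$ |

Capacity is ample and $T\ge1$ is arbitrary. Only the end item has demand, and its demands are arbitrary but not all zero. The system is basic, has $2H+1$ levels, and has at most $|U|m(1+Km)\le q^{53}$ tasks.

**Example 1.** Every module and every part can be avoided by choosing other variants. Its minimum coefficient of transformation into the end item is therefore zero, and the echelon inequalities of Begnaud *et al.* for it are vacuous. The next theorem shows that no small set of better inequalities repairs this.

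**Theorem 3.** *Let $\Delta$ be an integer with $1\le\Delta\le\sqrt K/32$. For every formulation of this system with fewer than $q^\Delta$ inequalities, there are time-invariant setup costs in $\{0,1\}$, with $f=h=0$, such that*

$$\mathrm{OPT}\ge1\qquad\text{and}\qquad\mathrm{LP}\le2K^{3/2-H/(8\Delta)} .$$

We first describe the costs. A *table* is a map $Z:U\times[m]\to\{0,\dots,K\}$, and we call the pairs $(u,a)$ its *cells*. The following items are *critical*:

- the end item;
- the modules $M(u,a)$ with $Z(u,a)\ne0$;
- the parts $P(u,a,w)$ with $Z(u,a)=w$.

A task has setup cost one if its output is critical and none of its inputs is. All other tasks are free. Explicitly, the costly tasks are:

- Assemble$(u_0,a)$ with $Z(u_0,a)=0$;
- Fit$(u,a,w,b)$ with $Z(u,a)=w$ and $Z(u[w],b)=0$;
- Buy$(u,a)$ with $Z(u,a)\ne0$.

Every feasible plan produces a critical item. A task that it runs to make a critical item of least height is costly. Hence $\mathrm{OPT}\ge1$ for every table.

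A *selection* $\xi\in[m]^U$ chooses one variant for each slot. It defines a feasible plan that makes everything in period 1 using the chosen variants. With $z_u=Z(u,\xi_u)$, this plan costs

$$\Phi(z)=\mathbf 1[z_{u_0}=0]+\sum_{u\text{ at stage}<H}\ \sum_{w\in[K]}\mathbf 1[z_u=w,\ z_{u[w]}=0]+\sum_{u\text{ at stage }H}\mathbf 1[z_u\ne0]. \tag{13}$$

Each slot contributes at most one, so $\Phi\le|U|$.

The proof has two parts. Section 4.2 constructs a signed measure on the vectors $z$ that is non-negative on narrow cylinders but gives $\Phi$ a very small average. Section 4.3 shows that a small formulation cannot tell this measure from a non-negative one.

### 4.2. A signed measure

Put

$$D=2\Delta,\qquad p=\frac1{4D},\qquad\gamma=K^{-1/2},\qquad J=\lceil H/(2D)\rceil .$$

Note that $K\ge256D^2$.

Suppose each stage $\ell=1,\dots,H$ is given a pair $(A_\ell,v_\ell)$ with $v_\ell\in A_\ell\subseteq[K]$. Set $v_{H+1}=1$ and define

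$$z_{u_0}=v_1,\qquad z_{(\ell,j)}=\begin{cases}v_{\ell+1}&j\in A_\ell,\\0&j\notin A_\ell.\end{cases} \tag{14}$$

Only the last sum in (13) can then be non-zero, so $\Phi(z)=|A_H|$.

We use three weightings of the pairs $(A,v)$, each of total weight one:

- *single*: weight $1/K$ on each pair $(\{v\},v)$;
- *dense*: weight $K^{-1}p^{|A|-1}(1-p)^{K-|A|}$;
- *alternating*: weight $(-1)^{|A|+1}/|A|$.

For $1\le j<J$, let $\mu_j$ be the signed measure on vectors $z$ induced by the following product of weightings. Stages $\ell\le(2j-1)D$ are dense, the next $D$ stages are single, and stages $\ell>2jD$ are alternating. Let $\mu_J$ have all stages dense. Finally, put

$$\mu=\sum_{j=1}^J\gamma^j\mu_j .$$

The idea is that an alternating stage looks empty, so that $\Phi$ appears to vanish. Its negative weights can be detected, but only by a test that leads back to a single stage. Such a test has much more weight under $\mu_{j+1}$, where that stage is dense.

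To make this precise, let $C$ be a cylinder in $\{0,\dots,K\}^U$. Call it *consistent* if it contains a vector of the form (14). All other cylinders have measure zero under every $\mu_j$.

A stage is *marked* if $C$ fixes one of its slots to a non-zero value. A stage $\ell\ge1$ is *pinned* if stage $\ell-1$ is marked. At a stage $\ell\ge1$, a consistent cylinder requires $\alpha$ specified indices to lie in $A_\ell$ and $\beta$ others to lie outside it. If the stage is pinned, it also prescribes $v_\ell$; we then let $\tau\le\alpha$ count the required indices other than $v_\ell$.

Thus $\mu_j(C)$ is a product of one factor per stage, given by the following table.

| Weighting | Pinned | Not pinned |
|---|---|---|
| single | $K^{-1}\mathbf 1[\tau=0]$ | $1-\beta/K$ if $\alpha=0$; $1/K$ if $\alpha=1$; otherwise $0$ |
| dense | $K^{-1}p^\tau(1-p)^\beta$ | at least $(1-\beta/K)p^\alpha(1-p)^\beta$ |
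| alternating | $\dfrac{(-1)^\tau}{K-\beta}\displaystyle\prod_{i=1}^\tau\frac{i}{K-\beta-i}$ | $\mathbf 1[\alpha=0]$ if $\alpha+\beta<K$; otherwise $0$ or $\pm1$ |

The first two rows are immediate. The unpinned alternating entry is an alternating binomial sum over the non-empty sets $A$. For the pinned alternating entry, let $F=K-\beta-\tau-1$. The factor is

$$\sum_{i=0}^F\binom Fi\frac{(-1)^{\tau+i}}{\tau+1+i}=(-1)^\tau\int_0^1x^\tau(1-x)^F\,dx=(-1)^\tau\frac{\tau!\,F!}{(K-\beta)!}.$$

Every factor has absolute value at most one.

For $j<J$, stage $H$ is alternating, so the table gives $\mu_j(\Phi)=0$. An alternating stage has total variation $2^K-1$. Consequently

$$\mu(1)\ge\gamma,\qquad\mu(\Phi)\le K\gamma^J,\qquad\|\mu\|_1\le2^{KH}. \tag{15}$$

**Property 2.** *If $C$ has width less than $D$, then $\mu(C)\ge\frac12\sum_j\gamma^j\max\{\mu_j(C),0\}$.*

**Proof.** Suppose that $\mu_j(C)<0$, so that $j<J$. It suffices to show

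$$\gamma^{j+1}\mu_{j+1}(C)\ge2\gamma^j|\mu_j(C)|, \tag{16}$$

because each negative term is then absorbed by half of the next term.

No factor of $\mu_j(C)$ vanishes, so every marked alternating stage has a marked predecessor. Some factor is negative, so some alternating stage is marked. The last marked stage therefore ends a run of consecutive marked stages that includes stage $2jD$.

This run has fewer than $D$ stages, which has two consequences. Its first stage is single under $\mu_j$, marked and not pinned. Also, every marked or pinned stage has index at most $(2j+1)D$, and so is dense under $\mu_{j+1}$.

At each stage, consider the ratio of the factor under $\mu_{j+1}$ to the absolute value of the factor under $\mu_j$. We claim that it is at least $\epsilon_\beta=(1-\beta/K)(1-p)^\beta$. This is clear if the stage is dense under $\mu_j$. There are four other cases.

*Case 1.* The stage is neither marked nor pinned. Both factors lie in $[\epsilon_\beta,1]$.

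*Case 2.* The stage is pinned and single under $\mu_j$. Then $\tau=0$, and the ratio is $(1-p)^\beta$.

*Case 3.* The stage is pinned and alternating under $\mu_j$. The ratio is

$$\epsilon_\beta\prod_{i=1}^\tau\frac{p(K-\beta-i)}i .$$

This is at least $\epsilon_\beta$, because $\beta+\tau<D$ and $p(K-D)\ge D$.

*Case 4.* The stage is marked and not pinned. It must be single under $\mu_j$ with $\alpha=1$, so the ratio is at least $pK\epsilon_\beta\ge\epsilon_\beta$.

Case 4 occurs at the first stage of the run. We have $\epsilon_\beta\ge1-2p\beta$, and the values of $\beta$ sum to less than $D$. Therefore

$$\frac{\mu_{j+1}(C)}{|\mu_j(C)|}\ge pK(1-2pD)=\frac K{8D}\ge2\sqrt K,$$

which is (16). ■

Wide cylinders may have negative measure. The next property bounds them in terms of the narrow cylinders that contain them.

**Property 3.** *Let $C$ have width at most $\Delta$, and let $C'\subseteq C$ fix $i\ge1$ further slots. Then $|\mu(C')|\le K^{4i}\mu(C)$.*

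**Proof.** Let $\omega$ be the width of $C'$. If $\omega<D$, partition $C$ into cylinders on the same slots as $C'$. Property 2 then gives $0\le\mu(C')\le\mu(C)$.

Suppose $\omega\ge D$. Then $C$ has width at most $i$, and $\omega\le2i$. We may assume that $C'$, and hence $C$, is consistent.

Let $\ell^*$ be the last marked stage of $C$, or zero if there is none. Let $j^*$ be the least index for which stages $1,\dots,\min\{\ell^*+1,H\}$ are all dense. By minimality,

$$(2j^*-3)D\le\ell^* . \tag{17}$$

Under $\mu_{j^*}$, every marked or pinned stage $\ell\ge1$ of $C$ is dense. By the table, a pinned stage has factor at least $K^{-1-\alpha-\beta}$. An unpinned stage has factor at least $p^\alpha\epsilon_\beta\ge K^{-\alpha-\beta}$. At most $i$ stages are pinned, so Property 2 gives

$$\mu(C)\ge\tfrac12\gamma^{j^*}K^{-2i}. \tag{18}$$

Next, we claim that $\mu_j(C')\ne0$ implies $\ell^*-2jD\le\omega$. This is clear if $\ell^*\le2jD$, which includes the case $j=J$. It is also clear if $\omega\ge K$, since $\ell^*\le H\le K$. In the remaining case, each marked alternating stage of $C'$ has a marked predecessor. Stages $2jD,\dots,\ell^*$ are then all marked in $C'$, and the claim follows.

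Combining the claim with (17) gives

$$j^*-j\le\frac\omega{2D}+\frac32\le\omega\le2i .$$

Since $|\mu_j(C')|\le1$, we obtain $|\mu(C')|\le2\gamma^{j^*-2i}=2\gamma^{j^*}K^i$. By (18), this is at most $4K^{3i}\mu(C)\le K^{4i}\mu(C)$. ■

### 4.3. From formulations to cylinders

Identify $\{0,\dots,K\}$ with $\mathbb Z_q$, and use the uniform distribution on products of this group. For a function $\psi$, let $\bar\psi$ be its mean and $\hat\psi(\chi)$ its Fourier coefficient at a character $\chi$. The *support* of $\chi$ is the set of coordinates on which it depends, and $|\chi|$ is the size of that set.

We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10). For real $\psi$, $t>2$ and $0\le\varrho\le(t-1)^{-1/2}q^{-1/2+1/t}$, it states that

$$\sum_\chi\varrho^{2|\chi|}|\hat\psi(\chi)|^2\le\big(\mathbb E|\psi|^{t/(t-1)}\big)^{2(t-1)/t}.$$

Take $t=q^3$ and $\varrho=q^{-2}$. If $0\le\psi\le1$ and $\bar\psi\ge2^{-t}$, the right side is at most $\bar\psi^{2-2/t}\le4\bar\psi^2$. For such a function and each $i\ge1$,

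$$\#\{\chi:\ |\chi|=i,\ |\hat\psi(\chi)|>q^{-9i}\bar\psi\}\le(4q^{22})^i . \tag{19}$$

Call a function *negligible* if its mean is below $2^{-t}$. Call it *regular* if $|\hat\psi(\chi)|\le q^{-9|\chi|}\bar\psi$ for all $\chi$. For a function $\psi$ on tables and a selection $\xi$, define

$$\psi^\xi(z)=\mathbb E\big[\psi(Z)\ \big|\ Z(u,\xi_u)=z_u\text{ for all }u\big].$$

**Property 4.** *Given at most $q^\Delta$ functions from tables to $[0,1]$, there is one selection $\xi$ with the following property. For each given $\psi$, the set $\mathbb Z_q^U$ can be partitioned into cylinders of width less than $\Delta$, on each of which $\psi^\xi$ is negligible or regular as a function of the free coordinates.*

**Proof.** For a partially filled table $\pi$, let $\psi_\pi$ be the corresponding restriction of $\psi$. Call a non-empty set of unfilled cells *heavy* for $\pi$ if $\psi_\pi$ is not negligible and the set is the support of a character that violates the regularity of $\psi_\pi$. By (19), at most $(4q^{22})^i$ sets of size $i$ are heavy.

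A *chain* for $\psi$ starts from the empty table and repeatedly fills a set that is heavy for the current table. Consider chains that fill $w$ cells in total. There are $2^{w-1}$ possible sequences of step sizes, and a step of size $i$ can be taken in at most $(4q^{23})^i$ ways. So there are at most $\frac12(8q^{23})^w$ such chains.

Choose $\xi$ uniformly, and call the cells $(u,\xi_u)$ *selected*. Any $w$ given cells are all selected with probability at most $m^{-w}$. Over all the given functions, the expected number of chains that fill at least $\Delta$ cells, all of them selected, is at most

$$q^\Delta\cdot\tfrac12\sum_{w\ge\Delta}(8/q^2)^w\le(8/q)^\Delta<1 .$$

Fix a selection for which there is no such chain.

For each $\psi$, build a decision tree as follows. While the current partial table has a heavy set of selected cells, branch on all values of one such set. Each branch is a chain, so the leaves partition $\mathbb Z_q^U$ into cylinders of width less than $\Delta$.

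At a leaf $\pi$, the restriction of $\psi^\xi$ is obtained by averaging $\psi_\pi$ over the unselected cells. It therefore has the same mean as $\psi_\pi$, and its Fourier coefficients are those of $\psi_\pi$ supported on selected cells. No heavy set of selected cells remains, so the restriction is negligible or regular. ■

### 4.4. Proof of Theorem 3

Consider a formulation with $S<q^\Delta$ inequalities. Let $\varepsilon$ be its smallest LP value over the costs given by tables. We may assume $\varepsilon>0$.

For each table, linear programming duality writes the objective minus $\varepsilon$ as a non-negative constant plus a non-negative combination of the $S$ slacks, modulo the equations. For each selection, fix a point of the formulation that projects to its plan. Evaluating the dual identity at these points gives

$$\Phi\big((Z(u,\xi_u))_{u\in U}\big)-\varepsilon=\sum_{i=0}^S\phi_i(\xi)\psi_i(Z),\qquad\phi_i,\psi_i\ge0 .$$

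Discard the $\psi_i$ that vanish identically, and scale the others to have maximum one. Then $\phi_i\le|U|$.

Take the selection $\xi$ supplied by Property 4 for these functions. Averaging over the unselected cells gives

$$\Phi(z)-\varepsilon=\sum_i\phi_i(\xi)\,\psi_i^\xi(z)\qquad\text{for all }z. \tag{20}$$

We integrate (20) against $\mu$, splitting each $\psi_i^\xi$ over its partition.

First let $C$ be a cylinder on which the restriction $\psi$ is regular. A character on $j$ free coordinates is constant, with modulus one, on each of $q^j$ subcylinders of $C$. By Property 3, $|\mu(C\chi)|\le q^{5j}\mu(C)$. There are at most $(|U|q)^j\le q^{3j}$ such characters. Hence

$$\mu(C\psi)\ge\bar\psi\,\mu(C)\Big(1-\sum_{j\ge1}q^{3j}q^{-9j}q^{5j}\Big)\ge0 .$$

On a cylinder where the restriction is negligible, its values are at most $q^{|U|}2^{-t}$. By (15), all such cylinders together contribute at most

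$$q^\Delta\,|U|\,q^{|U|}\,2^{-t}\,2^{KH}\le q^{q^2+q+2}\,2^{q^2-q^3}\le q^{-q}\le\gamma^J$$

in absolute value.

Therefore $\mu(\Phi)-\varepsilon\mu(1)\ge-\gamma^J$. Using (15) again,

$$\varepsilon\le(K+1)\gamma^{J-1}\le2K^{(3-J)/2}\le2K^{3/2-H/(8\Delta)} .$$

Since every table has $\mathrm{OPT}\ge1$, a table attaining $\varepsilon$ gives the required costs. ■

The proof used only that $\mathrm{OPT}\ge1$ and that each selection has a feasible plan of cost (13). Two variants follow at once.

- Large quantities are not needed. Suppose total demand is one and each Assemble and Buy task yields $K$ units. Then a selection runs each task at most once, so unit processing times and capacity $|N|$ suffice.
- Tasks with many inputs are not needed. Replace each assembly by a binary tree of two-input tasks, and put its setup cost on the last of them. The bound is unchanged, while the number of levels grows by a factor $O(\log K)$.

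## 5. The tradeoff and its consequences

**Proof of Theorem 1.** For the upper bound, apply Theorem 2 with depth $k'=\lfloor(k-9)/7\rfloor\ge k/14$. The formulation has at most $n^k$ inequalities. Since $k\le L$, its gap is at most

$$(4n^2)^{2\lceil L/k'\rceil+2}\le n^{4(28L/k+4)}\le n^{128L/k}.$$

For the lower bound, take $c=10^{-6}$ and

$$q=\lfloor n^{1/53}\rfloor,\qquad H=\lfloor(L-1)/2\rfloor,\qquad\Delta=54k .$$

The system of Section 4.1, with one period and unit demand, has size $n$ and at most $L$ levels. It does not depend on $k$.

For large $n$ we have $K\ge n^{1/54}$ and $n^k<q^\Delta$. The assumptions $k\le cL$ and $L\le n^{1/110}$ give $L/3\le H\le K$ and $32\Delta\le\sqrt K$. By Theorem 3, the gap is at least

$$\tfrac12K^{H/(8\Delta)-3/2}\ge K^{L/(1296k)-2}\ge K^{L/(2592k)}\ge n^{cL/k}.\qquad■$$

Three points on the curve deserve mention. Let $L$ grow with $n$, subject to $L\le n^{1/110}$.

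1. Formulations of polynomial size have worst-case gap $n^{\Omega(L)}$. This includes (1)–(4) with all the single-level and echelon inequalities of Begnaud *et al.*, and any polynomial number of further cost-independent cuts.
2. A polynomial gap requires $n^{\Omega(L)}$ inequalities. Theorem 2 achieves it with $n^{O(L)}$.
3. Take $L=\lfloor n^{1/110}\rfloor$ and $k=\lfloor\sqrt L\rfloor$. Every formulation of the resulting system has either $2^{n^{\Omega(1)}}$ inequalities or gap $2^{n^{\Omega(1)}}$.

The results carry over to several machines with ample capacity, by treating each task–machine pair as a task.

Two elementary facts show that the obstacle comes from flexibility, and that it is not computational hardness.

**Property 5.** *Consider a basic system.*

*(a) If each item has exactly one task and $f$ and $g$ are time-invariant, the linear relaxation of (1)–(4) with the echelon inequalities has ratio $\mathrm{OPT}/\mathrm{LP}$ at most $T$.*

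*(b) For arbitrary sequences and rational non-negative costs, a plan of cost at most $|R|T\cdot\mathrm{OPT}$ can be found in polynomial time.*

**Proof.** (a) Let $D^r$ be the total echelon demand for item $r$, and let $i$ be its task. The balance equations imply $\sum_tx^i_t\ge D^r$. If $D^r>0$, the echelon inequality for the whole horizon has right side $D^r$, no initial inventory, and setup coefficients at most $D^r$. It therefore implies $\sum_ty^i_t\ge1$. The lot-for-lot plan holds no inventory, produces exactly $D^r$, and sets up each such task at most $T$ times.

(b) For each threshold $\theta$ that is zero or a setup cost, allow only activities with $g_a\le\theta$. A recursion in order of height finds a policy of least variable cost, if one exists. Return the best plan found.

By Property 1, some policy plan is optimal. When $\theta$ is the largest setup cost that this plan pays, the computed plan has no larger variable cost and has setup cost at most $|R|T\theta$. ■

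## 6. Conclusions and future extensions

For basic systems in the range of Theorem 1, the logarithms of the size and of the best worst-case gap have product $\Theta(L\log^2n)$. The choice that Begnaud *et al.* faced, between a large model and a weak bound on component content, is therefore forced in the worst case. Tracking recipes over a limited number of levels is an optimal compromise, up to the constant in the exponent.

These are asymptotic statements with poor constants, and they do not conflict with good performance on small, shallow test problems. The lower bound does not restrict branching, or cuts generated in response to the costs. It therefore gives a theoretical reason to pursue the separation routines that Begnaud *et al.* propose.

Several questions remain. The lower bound applies to the general MLFP, but the upper bound assumes ample capacity and unit outputs, and we do not know what replaces it for tight capacities or batch yields. The constants in the two exponents are far apart. Finally, we do not know whether semidefinite formulations obey the same tradeoff.
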